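# Differentiating Through Proximal SGD: Optimal Rates without Active-set Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the derivative, with respect to a parameter, of the iterates of stochastic gradient descent (SGD) and of its proximal and projected variants on strongly convex problems. Such derivatives are used in hyperparameter optimization, meta-learning and data attribution. For smooth problems, the best known bound on their mean squared error after $t$ samples is $O(\log^2 t/t)$. For nonsmooth or constrained problems we know of no guarantee, and deterministic arguments fail because proximal SGD does not identify the active constraints. In the smooth case we prove the rate $O(1/t)$, with a leading constant that is minimax optimal up to a universal factor. We then obtain $O(1/t)$ at nondegenerate solutions for a class that includes the Lasso, the group Lasso, the nuclear norm, and polyhedral and semidefinite constraints. This holds pointwise under a condition on the noise, and on average over the parameter without it. Some such qualification is necessary, since the derivative can converge to a wrong limit. Finally, for polyhedral constraints and norms we remove nondegeneracy and obtain the optimal rate $O(1/\sqrt t)$ along solution paths with kinks.

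**Keywords:** iterative differentiation; proximal stochastic gradient descent; hypergradient; active sets; minimax rates.

## 1 Introduction

This work concerns the sensitivity of learned models to their hyperparameters. We consider the parametric problem

$$w(\lambda)=\operatorname*{argmin}_{w\in\mathbb R^d}\ \mathbb E[\hat{\mathcal L}(w,\lambda,\zeta)]+\rho(\lambda)g(w),\tag{1}$$

where $\lambda$ ranges over an open set $\Lambda\subseteq\mathbb R^m$, $\zeta$ is a random sample or mini-batch, $\rho>0$ is a weight, and $g$ is a convex penalty or the indicator of a convex set. We only use the optimality condition

$$0\in F(w(\lambda),\lambda)+\rho(\lambda)\partial g(w(\lambda)),\qquad F(w,\lambda):=\mathbb E[\hat F(w,\lambda,\zeta)],\tag{2}$$

where $\hat F=\nabla_1\hat{\mathcal L}$. The map $\hat F$ need not be a gradient, so (2) also covers the fixed point of a contraction $\Phi$ through $F=w-\Phi$.

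There are two standard ways to estimate the derivative of $w(\lambda)$. *Approximate implicit differentiation* (AID) first solves (2) and then solves a linear system. *Iterative differentiation* (ITD) differentiates the training run itself (Maclaurin et al., 2015; Franceschi et al., 2017; Hara et al., 2019).

Stochastic AID attains a mean squared error (MSE) of $O(1/t)$ with $O(t)$ samples, for smooth and for piecewise smooth problems (Grazzi et al., 2023, 2024). For stochastic ITD, Iutzeler et al. (2024) prove $O(\log^2t/t)$ when $g=0$. This leaves two questions. Is differentiating through SGD as accurate as AID? Is it correct at all when the updates contain a projection or a proximal step?

*Identification.* The second question involves a new difficulty. At a nondegenerate solution, the deterministic proximal gradient method finds the support, the rank or the active constraints in finitely many steps. From then on its derivative follows a smooth recursion. Proximal SGD does not behave in this way (Poon et al., 2018; Duchi and Ruan, 2021). The noise and the proximal threshold both scale with the step size, so the iterates keep leaving the active manifold. The Jacobians multiplied by the chain rule then do not approach the one associated with the solution.

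*Contributions.* We answer both questions for the unmodified algorithm, with a fixed batch size.

- *We determine the rate in the smooth case.* The MSE is $O(1/t)$, with a leading constant within a factor 40 of the best possible for any estimator (Theorems 4 and 11). Strong convexity and Lipschitz second derivatives are needed only for the expected loss.
- *We prove the same rate for proximal and projected SGD.* At a nondegenerate solution the MSE is $O(1/t)$ if the noise is small with positive probability. Without this condition, the rate holds on average over $\lambda$, even if no iterate ever lies on the active manifold (Theorem 7).
- *We treat solution paths with kinks.* For polyhedral constraints and norms, ITD is consistent in $L^2(d\lambda)$ with no nondegeneracy assumption. When the derivative of the path has bounded variation, the rate is $O(1/\sqrt t)$, which is optimal (Theorems 9 and 11).
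- *We show that pointwise convergence can fail.* On a nondegenerate quadratic program in three variables, the derivative of projected SGD converges to a wrong limit on every sample path (Theorem 10).

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\partial_1$ for the Jacobian in the first argument, and $\operatorname{ri}$ for the relative interior. We fix one coordinate of $\lambda$ and denote the derivative in that coordinate by a dot. Bounds for the full Jacobian follow by summing over coordinates. We set $w_*=w(\lambda)$. The symbol $\mathbb E_t$ denotes expectation given $\zeta_0,\dots,\zeta_{t-1}$. Constants $C$ may change from line to line and never depend on time.

*Organization.* Section 2 describes the method and Section 3 discusses earlier work. Section 4 contains the assumptions. Sections 5 and 6 analyse the smooth and proximal cases, and Section 7 gives the negative results.

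## 2 Stochastic Iterative Differentiation

Let $\mu$ be the strong monotonicity constant of $F$. We use the step sizes

$$\eta_t=\frac{\beta}{\mu(t+t_0)},\quad t_0\ge\beta\ge2,\qquad\text{so that}\qquad \mu\eta_t\le1,\quad \eta_{t+1}\ge\Big(1-\frac{\mu\eta_t}2\Big)\eta_t.\tag{3}$$

Let $P_t=\operatorname{prox}_{\eta_t\rho(\lambda)g}$, let $\partial P_t$ be its Clarke Jacobian, and let $\gamma=\dot\rho/\rho$.

> **Algorithm 1 (ITD through proximal SGD).** Take $w_0\in\operatorname{dom}g$ independent of $\lambda$, $\dot w_0=0$, and i.i.d. copies $\zeta_t$ of $\zeta$. For $t=0,1,\dots$
>
> 1. Set $z_t=w_t-\eta_t\hat F(w_t,\lambda,\zeta_t)$ and $w_{t+1}=P_t(z_t)$.
> 2. Set $\delta_t=\dot w_t-\eta_t(\hat H_t\dot w_t+\hat b_t)-\gamma(z_t-w_{t+1})$.
> 3. Set $\dot w_{t+1}=J_t\delta_t$ for some $J_t\in\partial P_t(z_t)$.
>
> Here $\hat H_t$ and $\hat b_t$ are the partial derivatives of $\hat F$ at $(w_t,\lambda,\zeta_t)$, in $w$ and in the chosen coordinate of $\lambda$.

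The selection of $J_t$ is arbitrary, provided that $\dot w_{t+1}$ is a measurable function of $\zeta_0,\dots,\zeta_t$. Since $P_t$ is nonexpansive and is the gradient of a convex function, $J_t$ is symmetric and $0\preceq J_t\preceq I$.

Each $w_t$ is locally Lipschitz in $\lambda$. Hence, for almost every $\lambda$, all iterates are almost surely differentiable. These *classical derivatives* satisfy Algorithm 1. Indeed, keeping $P_t$ fixed at $\lambda$, we have

$$w_{t+1}(\lambda')=P_t\Big(w_{t+1}(\lambda')+\tfrac{\rho(\lambda)}{\rho(\lambda')}\big(z_t(\lambda')-w_{t+1}(\lambda')\big)\Big).$$

The argument of $P_t$ has derivative $\delta_t$ at $\lambda'=\lambda$, so step 3 follows from the mean value theorem of Clarke (1983, Proposition 2.6.5). For semialgebraic implementations of the proximal map, automatic differentiation returns the classical derivative at almost every $\lambda$ (Bolte and Pauwels, 2021).

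## 3 Comparison with Related Work

| Result | Method | Nonsmooth term | MSE |
|---|---|---|---|
| Grazzi et al. (2023) | AID | none | $O(1/t)$ |
| Grazzi et al. (2024) | AID | piecewise smooth prox | $O(1/t)$ |
| Iutzeler et al. (2024) | ITD | none | $O(\log^2t/t)$ |
| **Theorem 4** | ITD | none | $O(1/t)$ |
| **Theorem 7** | ITD | decomposable, nondegenerate | $O(1/t)$, pointwise or averaged |
| **Theorem 9** | ITD | polyhedral, with kinks | $O(1/\sqrt t)$, averaged |

*Table 1: Stochastic derivative estimates with $O(t)$ samples. Averages are over $\lambda$. The AID methods use mini-batches that grow with $t$.*

The convergence of deterministic ITD goes back to Gilbert (1992). Its transient behaviour is studied by Scieur et al. (2022) and Mehmood et al. (2026). Deterministic nonsmooth iterations are analysed through identification by Bertrand et al. (2022) and Mehmood and Ochs (2022), and through conservative derivatives by Bolte et al. (2022) and Grazzi et al. (2024). These analyses use the fact that the Jacobians along the run approach Jacobians taken at the fixed point.

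The closest work is that of Iutzeler et al. (2024). They show that the derivatives of SGD follow an inexact SGD recursion, assuming that each sample loss is strongly convex with Lipschitz second derivatives. Section 5 uses the same recursion. As in the analysis of AID by Grazzi et al. (2023), we treat the nonlinear problem and its linearization as two stochastic contractions with the same decreasing step sizes. A joint Lyapunov function for the two removes the logarithms.

Davis et al. (2024) show that stochastic proximal iterates are much closer to the active manifold than to the solution. Lemma 5 is a version of this fact, which we prove directly using drift arguments in the style of Meyn and Tweedie (2009). Derivatives that are projected at boundary visits also appear for reflected diffusions (Lipshutz and Ramanan, 2019). Our averaged bounds use the classical principle that an energy inequality can turn weak convergence into strong convergence.

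## 4 Assumptions and Preliminary Results

The first assumption holds throughout.

**Assumption A.** The function $g$ is proper, closed and convex, and $\rho$ is positive and $C^2$. The maps $\hat F(\cdot,\cdot,\zeta)$ and $F$ are $C^1$, and derivatives commute with the expectation. There is $\mu>0$ such that $\langle e,\partial_1F(w,\lambda)e\rangle\ge\mu\|e\|^2$ for all $w,e,\lambda$.

For the smooth case we need only second moments at the given $\lambda$. Let $\hat R(w,\zeta)$ be the derivative of $\hat F(\cdot,\cdot,\zeta)$ at $(w,\lambda)$ when $w$ moves with velocity $\dot w_*$ and the chosen coordinate of $\lambda$ moves with unit velocity. In particular, $\hat R(w_t,\zeta_t)=\hat H_t\dot w_*+\hat b_t$.

**Assumption B.** We have $g=0$ and, for all $w,e\in\mathbb R^d$:

1. $\mathbb E\|\partial_1\hat F(w,\lambda,\zeta)e\|^2\le\ell\langle e,\partial_1F(w,\lambda)e\rangle$ and $\mathbb E\|\hat F(w_*,\lambda,\zeta)\|^2\le\sigma^2$.
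2. $\|\mathbb E\hat R(w,\zeta)\|\le M\|w-w_*\|$ and $\mathbb E\|\hat R(w,\zeta)-\mathbb E\hat R(w,\zeta)\|^2\le\nu^2$.

The proximal case uses the next two assumptions instead.

**Assumption C.** The function $g$ is Lipschitz on its domain and $F$ is $C^2$. There is a random variable $X(\zeta)$ with finite moments of all orders such that $\|\partial_1\hat F\|\le X$ and $\|\hat F\|+\|\partial_2\hat F\|\le X(1+\|w\|)$ for all $w,\lambda$.

**Assumption D.** Let $\bar\lambda\in\Lambda$ and $\bar w=w(\bar\lambda)$.

1. Near $\bar w$ we have $g=g_0+h\circ c$. Here $g_0$ and $c$ are $C^3$, $c(\bar w)=0\in\mathbb R^k$, the Jacobian $c'(\bar w)$ is onto, and $h$ is the support function of a closed convex set $S\subseteq\mathbb R^k$.
2. $-F(\bar w,\bar\lambda)/\rho(\bar\lambda)=\nabla g_0(\bar w)+c'(\bar w)^\top\bar y$ for some $\bar y\in\operatorname{int}S$.

**Remark 1.** For $L$-smooth sample losses, the first inequality in B.1 holds with $\ell=L^2/\mu$. It holds with $\ell=L$ if they are also convex.

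Condition D.1 is a form of decomposability (Shapiro, 2003), and $\{c=0\}$ is the active manifold. It holds, with $S$ having nonempty interior, in the following cases.

- *Polyhedral functions.* Take $g_0$ affine, and let $c(w)$ give the coordinates of $w-\bar w$ in the subspace parallel to $\partial g(\bar w)$.
- *Sums of norms $\sum_j\|A_jw\|$.* Put the terms with $A_j\bar w\ne0$ in $g_0$ and treat the others as above.
- *Convex $C^3$ constraints with independent active gradients.* Let $c$ list the active constraints.
- *The semidefinite cone.* Let $c$ be the Schur complement of the block corresponding to the range of $\bar w$.
- *The nuclear norm at a matrix of rank $r$.* Let $g_0$ be the sum of the $r$ largest singular values. Let $c$ be the remaining block, written in smooth orthonormal bases of the complementary singular subspaces.

In these cases D.2 is the usual nondegeneracy condition $-F(\bar w,\bar\lambda)\in\operatorname{ri}\rho(\bar\lambda)\partial g(\bar w)$.

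For random quantities we write $Y_t=\mathcal O(\eta_t^a)$ if, for every $p\ge1$, we have $(\mathbb E\|Y_t\|^p)^{1/p}\le C_p\eta_t^a$ uniformly in $t$ and over the set of parameters under consideration. By Hölder's inequality, these orders add under multiplication. A sequence of events is *negligible* if its indicators are $\mathcal O(\eta_t^a)$ for every $a$. Set $\xi_t=w_t-w_*$.

**Lemma 2 (Moment bounds).** *Under Assumptions A and C, on every compact subset of $\Lambda$,*

$$\xi_t=\mathcal O(\eta_t^{1/2}),\qquad w_{t+1}-w_t=\mathcal O(\eta_t),\qquad z_t-w_{t+1}=\mathcal O(\eta_t),\qquad\dot w_t=\mathcal O(1).$$

Under Assumption D, define $G(x,y)=\nabla g_0(x)+c'(x)^\top y$ and $A(x,y)=\partial_1G(x,y)$. Both are affine in $y$.

**Lemma 3 (Local structure).** *Under Assumptions A, C and D, there are a closed ball $U$ centred at $\bar w$, on which $c'$ is onto, and an open ball $\Lambda_0$ centred at $\bar\lambda$, such that the following hold.*

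*(i) On the closure of $\Lambda_0$ we have $w_*\in\operatorname{int}U$, $c(w_*)=0$ and $F(w_*,\lambda)+\rho G(w_*,y_*)=0$ with $y_*\in\operatorname{int}S$. Both $w_*$ and $y_*$ are $C^2$ in $\lambda$.*

*(ii) Let $\alpha>0$ and $x=\operatorname{prox}_{\alpha g}(z)\in U$. There is a unique $y\in\partial h(c(x))$ with $z-x=\alpha G(x,y)$. Every $J\in\partial\operatorname{prox}_{\alpha g}(z)$ satisfies*

$$J\big(v+\alpha A(x,y)v\big)=v\qquad\text{for all }v\in\ker c'(x).$$

*If moreover $y\in\operatorname{int}S$, then $c'(x)J=0$.*

Both lemmas are proved in Appendix B.

## 5 Convergence in the Smooth Case

In this section $\lambda$ is fixed, and the constant $\mu$ needs to be valid only at this $\lambda$.

**Theorem 4 (MSE bound for SGD).** *Suppose that Assumptions A and B hold and $t_0\ge4\beta\ell/\mu$. Let $V_0=\|\dot w_*\|^2+5M^2\|w_0-w_*\|^2/\mu^2$. Then, for all $t\ge0$,*

$$\mathbb E\|\dot w_t-\dot w_*\|^2\le\Big(\frac{t_0}{t+t_0}\Big)^{\beta}V_0+\frac{4\beta}{t+t_0}\Big(\frac{\nu^2}{\mu^2}+\frac{5M^2\sigma^2}{\mu^4}\Big).$$

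*Proof.* Write $\eta=\eta_t$. Assumptions A and B.1 imply $\ell\ge\mu$, so $\eta\le1/(4\ell)\le1/(4\mu)$. Integrating B.1 along the segment from $w_*$ to $w_t$ gives

$$\mathbb E_t\|\hat F(w_t,\lambda,\zeta_t)\|^2\le2\ell\langle\xi_t,F(w_t,\lambda)\rangle+2\sigma^2.$$

Therefore

$$\mathbb E_t\|\xi_{t+1}\|^2\le(1-\tfrac32\mu\eta)\|\xi_t\|^2+2\eta^2\sigma^2.$$

The error $e_t=\dot w_t-\dot w_*$ satisfies $e_{t+1}=e_t-\eta(\hat H_te_t+\hat R(w_t,\zeta_t))$. Expanding the square in the same way and using Young's inequality,

$$\begin{aligned}\mathbb E_t\|e_{t+1}\|^2&\le(1-\tfrac32\mu\eta)\|e_t\|^2+2\eta M\|e_t\|\|\xi_t\|+2\eta^2(\nu^2+M^2\|\xi_t\|^2)\\&\le(1-\mu\eta)\|e_t\|^2+\frac{5\eta M^2}{2\mu}\|\xi_t\|^2+2\eta^2\nu^2.\end{aligned}$$

Let $V_t=\mathbb E\|e_t\|^2+5(M/\mu)^2\mathbb E\|\xi_t\|^2$ and $K=2\nu^2+10M^2\sigma^2/\mu^2$. The two bounds give

$$V_{t+1}\le(1-\mu\eta_t)V_t+K\eta_t^2.$$

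By (3) and induction, $V_t\le V_0\prod_{i<t}(1-\mu\eta_i)+2K\eta_t/\mu$. The product is at most $(t_0/(t+t_0))^\beta$. ∎

## 6 Convergence in the Proximal Case

When $g\ne0$, the derivative recursion has a drift normal to the active manifold, and this drift does not vanish at the solution. Identification would remove it at every step. We instead isolate its effect in one scalar $q_t$, which we then control in two different ways.

Sections 6.1–6.3 use Assumptions A, C and D, with $\lambda\in\Lambda_0$.

### 6.1 Distance to the Active Manifold

Let $\Pi(x)$ be the orthogonal projection onto $\ker c'(x)$. Using a cutoff, we extend $c$ and $\Pi$ from a neighbourhood of $U$ to compactly supported $C^2$ maps on $\mathbb R^d$. Let $c'_*=c'(w_*)$, let $N$ be the range of $c_*'^\top$, and define

$$S_*=F(w_*,\lambda)+\rho\,\partial g(w_*)=\rho\,c_*'^\top(S-y_*)\subseteq N,\qquad n_t=\hat F(w_*,\lambda,\zeta_t)-F(w_*,\lambda).$$

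Let $n_t^\perp$ be the projection of $n_t$ onto $N$. With $\dagger$ denoting the pseudoinverse, set

$$u_t=(c'_*)^\dagger c(w_t)\in N,\qquad Z_t=u_t/\eta_t,\qquad q_t=\rho\,\langle\dot y_*,c'(w_t)\dot w_t\rangle.$$

Thus $u_t$ measures the displacement of $w_t$ from the manifold, and $q_t$ is one normal component of $\dot w_t$. Lemma 2 gives $u_t=\mathcal O(\eta_t^{1/2})$ and $q_t=\mathcal O(1)$.

By Lemma 2 and Markov's inequality, the event that $w_t\notin U$ or $w_{t+1}\notin U$ is negligible. Outside this event, let $y_t$ be the multiplier of Lemma 3(ii) at $z_t$. On it, set $y_t=y_*$. Then $y_t=\mathcal O(1)$. Put $s_t=\rho\,c_*'^\top(y_t-y_*)\in S_*$.

Outside that event, $w_{t+1}-w_t=-\eta_t(\hat F(w_t,\lambda,\zeta_t)+\rho G(w_{t+1},y_t))$. Replacing $w_t$ and $w_{t+1}$ by $w_*$ on the right, and then expanding $c$, we obtain

$$\begin{aligned}w_{t+1}-w_t&=-\eta_t(n_t+s_t)+\mathcal O(\eta_t^{3/2}),\\ u_{t+1}-u_t&=-\eta_t(n_t^\perp+s_t)+\mathcal O(\eta_t^{3/2}).\end{aligned}\tag{4}$$

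The negligible event is absorbed into the remainders.

Fix $\theta>0$ such that, for all $\lambda\in\Lambda_0$, the set $S_*$ contains the ball of $N$ with centre $0$ and radius $2\theta$. Let $\mathcal S_t$ be the event that $S_*$ also contains the ball of $N$ with centre $-n_t^\perp$ and radius $2\theta$.

**Lemma 5 (Normal displacement).** *There are events $\mathcal G_t$ with negligible complements such that the following hold.*

*(i) On $\mathcal G_t$ we have $\|Z_{t+1}\|\le(\|Z_t-n_t^\perp\|-\theta)_+$.*

*(ii) On $\mathcal G_t\cap\mathcal S_t$ we have $\|Z_{t+1}\|\le(\|Z_t\|-\theta)_+$, and $q_{t+1}=0$ whenever $\|Z_t\|\le\theta$.*

*(iii) $\sum_{t=0}^T\mathbb E\|Z_t\|^4\le CT$ for all $T\ge1$ and $\lambda\in\Lambda_0$.*

*Proof.* Let $Z'=u_{t+1}/\eta_t+s_t$ and $k_t=\eta_t/\eta_{t+1}=1+O(\eta_t)$. By (4),

$$R_t:=\|Z'-Z_t+n_t^\perp\|+(k_t-1)(\|Z'\|+\|n_t^\perp\|)=\mathcal O(\eta_t^{1/2}).$$

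Hence $\mathcal G_t=\{w_t,w_{t+1}\in U,\ R_t<\theta\}$ has negligible complement.

On $\mathcal G_t$, the inclusion $y_t\in\partial h(c(w_{t+1}))$ says that $c(w_{t+1})$ is normal to $S$ at $y_t$. Equivalently, $u_{t+1}$ is normal to $S_*$ at $s_t$. So $s_t$ is the projection of $Z'$ onto $S_*$, and $\|Z_{t+1}\|=k_t\operatorname{dist}(Z',S_*)$. If $S_*$ contains the ball of radius $2\theta$ centred at $o\in\{0,-n_t^\perp\}$, then

$$\|Z_{t+1}\|\le(k_t\|Z'-o\|-2\theta)_+\le(\|Z_t-n_t^\perp-o\|-\theta)_+.$$

This proves the two inequalities. If $o=-n_t^\perp$ and $\|Z_t\|\le\theta$, then $\|Z'-o\|<2\theta$. In that case $s_t=Z'\in\operatorname{ri}S_*$, so $y_t\in\operatorname{int}S$, and Lemma 3(ii) gives $q_{t+1}=0$.

For (iii), fix a vector $Z$ and an integer $p\ge2$, and let $a=\|Z-n_t^\perp\|$. Since $\mathbb En_t^\perp=0$, Taylor's formula and Jensen's inequality give

$$(a-\theta)_+^p\le a^p-p\theta a^{p-1}+Ca^{p-2},\quad\mathbb Ea^p\le\|Z\|^p+C(1+\|Z\|^{p-2}),\quad\mathbb Ea^{p-1}\ge\|Z\|^{p-1}.$$

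Consequently

$$\mathbb E(\|Z-n_t^\perp\|-\theta)_+^p\le\|Z\|^p-\theta\|Z\|^{p-1}+C_p.\tag{5}$$

Take $p=5$. By (i), and since $\|Z_{t+1}\|\le C/\eta_t$ everywhere, we get $\mathbb E\|Z_{t+1}\|^5\le\mathbb E\|Z_t\|^5-\theta\mathbb E\|Z_t\|^4+C$. Summing over $t$ proves (iii). ∎

### 6.2 An Energy Inequality

The next result reduces the analysis to the signed quantities $\mathbb Eq_t$. It also bounds the increments of the derivative.

**Theorem 6 (Energy bound).** *There are $C,C'>0$ such that, for all $\lambda\in\Lambda_0$ and $T\ge1$,*

$$T^2\,\mathbb E\|\dot w_{T+1}-\dot w_*\|^2+\sum_{t=0}^T\frac{\mathbb E\|\dot w_{t+1}-\dot w_t\|^2}{\eta_t^2}\le CT+C'\sum_{t=0}^T(t+t_0-1)\,\mathbb Eq_t.\tag{6}$$

The proof is in Appendix A.1. Its main step concerns the multipliers $y_t$, which fluctuate by a constant amount and enter the recursion through the curvature of the manifold. By (4), these fluctuations are increments of $u_t$ plus noise, so a change of variable removes them.

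### 6.3 Convergence Rates

**Theorem 7 (MSE bounds for proximal SGD).** *Suppose that Assumptions A, C and D hold.*

*(i) Pointwise bound. Let $\lambda=\bar\lambda$ and assume that*

$$\mathbb P(-n_0^\perp\in\operatorname{ri}S_*)>0.\tag{7}$$

*Then, for every selection in Algorithm 1 and all $t\ge1$, we have $\mathbb E\|\dot w_t-\dot w_*\|^2\le C/t$.*

*(ii) Averaged bound. Without (7), there is $C$ such that the classical derivatives satisfy, for all $t\ge1$ and all nonnegative $\varphi\in C_c^1(\Lambda_0)$,*

$$\int\varphi\;\mathbb E\|\dot w_t-\dot w_*\|^2\,d\lambda\le\frac Ct\int(\varphi+|\dot\varphi|)\,d\lambda.$$

*Proof.* (i) The scalar $q_t$ is reset to zero from time to time, and its increments are controlled by the left side of (6). We make this quantitative with a drift function.

By (7), after decreasing $\theta$ we have $p_0:=\mathbb P(\mathcal S_t)>0$. Let

$$b=\theta^{-1}\log(2/p_0),\qquad\chi(a)=2/p_0-e^{-ba},\qquad\mathcal E_t=\mathcal G_t\cap\{q_{t+1}\ne0\}.$$

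The function $\chi$ is positive and increasing on $[0,\infty)$. We claim that

$$\mathbb E_t\big[\chi(\|Z_{t+1}\|)1_{\mathcal E_t}\big]\le\chi(\|Z_t\|)-e^{-b\|Z_t\|}.$$

If $\|Z_t\|>\theta$, Lemma 5(ii) bounds the left side by $2(1-p_0)/p_0+p_0\chi(\|Z_t\|-\theta)$, which equals the right side. If $\|Z_t\|\le\theta$, then $\mathcal E_t$ and $\mathcal S_t$ are disjoint. The left side is then at most $2/p_0-2$, which proves the claim.

Define $\omega_t=\|Z_t\|^2+K\chi(\|Z_t\|)$. Choose $K$ so that $-\theta a+C_2-Ke^{-ba}\le-1$ for all $a\ge0$, where $C_2$ is the constant in (5) for $p=2$. The claim, Lemma 5(i) and (5) give

$$\mathbb E_t[\omega_{t+1}1_{\mathcal E_t}]\le\omega_t-1.$$

Lemma 5(iii) also gives $\sum_{t\le T+1}\mathbb E\omega_t^2\le CT$.

Let $m_t=\mathbb E[|q_t|\omega_t]$. Since $q_{t+1}=0$ on $\mathcal G_t\setminus\mathcal E_t$, and the complement of $\mathcal G_t$ is negligible,

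$$m_{t+1}\le m_t-\mathbb E|q_t|+\mathbb E\big[|q_{t+1}-q_t|\,\omega_{t+1}\big]+C\eta_t.$$

Divide by $\eta_t$ and sum by parts. We have $\eta_t^{-1}-\eta_{t-1}^{-1}=\mu/\beta$ and $m_t\le C+\mathbb E\omega_t^2$. Therefore

$$\sum_{t=0}^T\frac{\mathbb E|q_t|}{\eta_t}\le CT+\sum_{t=0}^T\frac{\mathbb E[|q_{t+1}-q_t|\,\omega_{t+1}]}{\eta_t}.$$

By Lemma 2, $|q_{t+1}-q_t|\le C\|\dot w_{t+1}-\dot w_t\|+\mathcal O(\eta_t)$. Young's inequality then yields, for every $\epsilon>0$,

$$\sum_{t=0}^T\frac{\mathbb E|q_t|}{\eta_t}\le C_\epsilon T+\epsilon\sum_{t=0}^T\frac{\mathbb E\|\dot w_{t+1}-\dot w_t\|^2}{\eta_t^2}.$$

Insert this in (6), using $t+t_0-1\le\beta/(\mu\eta_t)$. For small $\epsilon$, the last sum is absorbed by the left side. We are left with $T^2\mathbb E\|\dot w_{T+1}-\dot w_*\|^2\le CT$.

(ii) For classical derivatives, $c'(w_t)\dot w_t$ is the derivative of the locally Lipschitz map $\lambda\mapsto c(w_t)$. The vector field $\psi=\varphi\rho\,\dot y_*$ is $C^1$ with compact support. Integrating by parts on each sample path gives

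$$\int\varphi\,q_t\,d\lambda=-\int\langle\dot\psi,c(w_t)\rangle\,d\lambda\le C\eta_t\int(\varphi+|\dot\varphi|)\|Z_t\|\,d\lambda.$$

Now multiply (6) by $\varphi$ and integrate. The factors $(t+t_0-1)\eta_t$ are bounded, and $\sum_{t\le T}\mathbb E\|Z_t\|\le CT$ by Lemma 5(iii). So the integrated right side is at most $CT\int(\varphi+|\dot\varphi|)\,d\lambda$. Dividing by $T^2$ finishes the proof.

In both parts, the case $t=1$ follows from Lemma 2. ∎

**Remark 8.** Condition (7) holds whenever $0$ is in the support of the noise at the solution. By the law of large numbers, it also holds for every sufficiently large *fixed* batch size.

If (7) fails, one can still estimate $\dot w(\bar\lambda)$ by drawing $\lambda$ once from a smooth density of width $r$ around $\bar\lambda$. Part (ii) gives an MSE of $O(r^2+1/(rt))$, which is $O(t^{-2/3})$ for $r=t^{-1/3}$.

The bounds also transfer to hypergradients. If an outer objective $E(w,\lambda)$ has a Lipschitz gradient, the derivatives of $E(w_t,\lambda)$ and $E(w_*,\lambda)$ differ by $\langle\nabla_1E(w_*,\lambda),\dot w_t-\dot w_*\rangle+\mathcal O(\eta_t^{1/2})$.

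### 6.4 Solution Paths with Kinks

Assumption D fails where the active set changes, as at the breakpoints of a Lasso path. For polyhedral problems we can dispense with it.

**Theorem 9 (Degenerate polyhedral problems).** *Suppose that Assumptions A and C hold with $m=1$, and let $I\subset\Lambda$ be a compact interval. Let $g$ be either the indicator of a polyhedron or a positively homogeneous polyhedral function. Then the classical derivatives satisfy*

$$\int_I\mathbb E\|\dot w_t-\dot w_*\|^2\,d\lambda\longrightarrow0.$$

*If $\dot w_*$ has bounded variation on $I$, the integral is $O(t^{-1/2})$.*

The proof is in Appendix A.2. The variation condition holds, for example, for the piecewise linear path of a strongly convex Lasso problem.

## 7 A Counterexample and Lower Bounds

We first show that (7) cannot simply be dropped from Theorem 7(i).

**Theorem 10 (Convergence to a wrong derivative).** *Let $g$ be the indicator of*

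$$\mathcal K=\{x\in\mathbb R^3:\ x_1\ge0,\ x_2\ge0,\ |x_3|\le x_1+x_2\}.$$

*Let $\hat{\mathcal L}(x,\lambda,\zeta)=\frac12\|x\|^2+\langle\zeta,x\rangle-\lambda x_3$, with $\zeta$ uniform on $\{(2,-1,0),(-1,2,0)\}$. Take $\rho=\mu=1$, $w_0=0$ and $\Lambda=(-\frac12,\frac12)$.*

*Then Assumptions A, C and D hold at every parameter, and $w(\lambda)\equiv0$. On every sample path, $w_t\ne0$ for all $t\ge1$ and all $\lambda$. At $\lambda=0$, the classical derivative $\dot w_t$ exists and converges to $(0,0,1)$.*

*Proof.* The cone $\mathcal K$ is generated by $(1,0,\pm1)$ and $(0,1,\pm1)$. The vector $F(0,\lambda)=(\frac12,\frac12,-\lambda)$ has positive inner product with all four. So $-F(0,\lambda)$ is interior to the normal cone at $0$, which gives $w(\lambda)=0$ and Assumption D. Assumptions A and C are immediate.

We have $z_t=(1-\eta_t)w_t-\eta_t\zeta_t+\eta_t(0,0,\lambda)$, so one of the first two coordinates of $z_t$ is at least $\eta_t$. The corresponding coordinate vector belongs to $\mathcal K$. Hence $z_t$ is not in the polar cone, and $w_{t+1}\ne0$.

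Fix $T$ and $|\lambda|\le\eta_T$. We show by induction that, for $t<T$, the projection only replaces the first two coordinates of $z_t$ by their positive parts. If this holds before step $t$, the third coordinate of $z_t$ is

$$\lambda\Big(1-\prod_{i\le t}(1-\eta_i)\Big),$$

whose absolute value is at most $\eta_t$. The clipped point then belongs to $\mathcal K$. It is the projection onto the larger set $\{x_1,x_2\ge0\}$, so it is also the projection onto $\mathcal K$.

For $|\lambda|<\eta_T$ we conclude that $\dot w_T=(0,0,1-\prod_{i<T}(1-\eta_i))$, which tends to $(0,0,1)$. ∎

Deterministic projected gradient descent started at $0$ stays at $0$ on this problem, so its derivative is exact. For the stochastic method, the error is of order one on an interval of length of order $1/T$. This is as much as Theorem 7(ii) permits.

The next result applies to every estimator, including those that see the entire functions $\hat F(\cdot,\cdot,\zeta_i)$.

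**Theorem 11 (Minimax lower bounds).** *Consider arbitrary estimators based on $t$ samples.*

*(i) For all $\mu,M,\sigma,\nu>0$, there is a family of problems satisfying the hypotheses of Theorem 4 at $\lambda=0$, with $V_0$ bounded, on which the minimax MSE for $\dot w_*$ is at least*

$$\frac{1-o(1)}t\Big(\frac{\nu^2}{\mu^2}+\frac{M^2\sigma^2}{\mu^4}\Big).$$

*(ii) There is a family satisfying the hypotheses of Theorem 9, with $\dot w_*$ of variation at most one, on which the minimax integrated MSE is $\Omega(t^{-1/2})$.*

*Proof.* (i) Take $d=1$ and

$$\hat{\mathcal L}(w,\lambda,\zeta)=\tfrac12(\mu+\lambda M)w^2-(\zeta^{(1)}+\lambda\zeta^{(2)})w.$$

Let $\zeta^{(1)}\sim\mathcal N(\vartheta_1,\sigma^2)$ and $\zeta^{(2)}\sim\mathcal N(\vartheta_2,\nu^2)$ be independent, with $\vartheta\in(-1,1)^2$. At $\lambda=0$,

$$w_*=\frac{\vartheta_1}\mu,\qquad\dot w_*=\frac{\vartheta_2}\mu-\frac{M\vartheta_1}{\mu^2},\qquad\hat R(w,\zeta)=M(w-w_*)+\vartheta_2-\zeta^{(2)}.$$

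Thus Assumption B holds with $\ell=\mu$. The target is a linear functional of a Gaussian mean, with Fisher information $t\operatorname{diag}(\sigma^{-2},\nu^{-2})$. The bound follows from the van Trees inequality (Gill and Levit, 1995) with any fixed smooth prior of finite information supported in $(-1,1)^2$.

(ii) Let $g$ be the indicator of $[0,\infty)$, let $I=[-2,2]$, and let $\hat F=w-\lambda+\zeta$ with $\zeta\sim\mathcal N(\vartheta,1)$ and $\vartheta\in[0,1]$. Then $\dot w_*=1_{\{\lambda>\vartheta\}}$. For $\vartheta=0$ and $\vartheta=t^{-1/2}$, the two derivatives have squared $L^2(I)$ distance $t^{-1/2}$. The two laws of the sample have Kullback–Leibler divergence $1/2$. Le Cam's two-point method (Tsybakov, 2009, Theorem 2.2) gives the claim. ∎

With $\beta=2$, the leading constant in Theorem 4 is at most 40 times the one in part (i).

## 8 Conclusions

We showed that differentiating through SGD attains the optimal $O(1/t)$ mean squared error. At nondegenerate solutions, this remains true for proximal and projected updates, although they do not identify the active set. The guarantee is pointwise under (7) and holds on average over the parameter in general, while an unconditional pointwise guarantee is false.

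Some questions remain. The constants in Theorems 7 and 9 are not explicit. Those in Theorem 7 depend on the nondegeneracy margin and, in part (i), on the probability of small noise. We have not treated degenerate solutions of nonpolyhedral problems, or problems that are not strongly monotone.

## Appendix A. Main Proofs

### A.1 Proof of Theorem 6

Write $\eta=\eta_t$. Let $H$ and $b_*$ be the partial derivatives of $F$ at $(w_*,\lambda)$, in $w$ and in the chosen coordinate of $\lambda$. Differentiating the equations of Lemma 3(i) gives $c'_*\dot w_*=0$ and

$$H\dot w_*+b_*+\dot\rho\,G(w_*,y_*)+\rho A(w_*,y_*)\dot w_*=-r,\qquad r:=\rho\,c_*'^\top\dot y_*.\tag{8}$$

Let $v(x)=\Pi(x)\dot w_*$, so that $v(w_*)=\dot w_*$.

*Step 1: a change of variable.* Suppose that $w_t,w_{t+1}\in U$. Then $\gamma(z_t-w_{t+1})=\eta\dot\rho\,G(w_{t+1},y_t)$. Applying Lemma 3(ii) to $v(w_{t+1})$ gives $\dot w_{t+1}-v(w_{t+1})=J_tY_t$, where

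$$\begin{aligned}Y_t&=\dot w_t-v(w_{t+1})-\eta\hat H_t(\dot w_t-\dot w_*)-\eta W_t,\\W_t&=\hat H_t\dot w_*+\hat b_t+\dot\rho\,G(w_{t+1},y_t)+\rho A(w_{t+1},y_t)v(w_{t+1}).\end{aligned}$$

Below, $\varepsilon_t$ denotes a term with $\mathbb E_t\varepsilon_t=0$ and $\varepsilon_t=\mathcal O(1)$, which may change from line to line. Since $F$ is $C^2$, Lemma 2 gives

$$\hat H_t\dot w_*+\hat b_t=H\dot w_*+b_*+\varepsilon_t+\mathcal O(\eta^{1/2}).$$

Replacing $w_{t+1}$ by $w_*$ in the other terms of $W_t$ also costs $\mathcal O(\eta^{1/2})$. These terms are affine in $y_t$, and $y_t-y_*$ is a linear function of $s_t$. Hence (8) and (4) give

$$\begin{aligned}W_t&=-r+B_0s_t+\varepsilon_t+\mathcal O(\eta^{1/2}),\\v(w_{t+1})&=v(w_t)-\eta\,v'(w_*)(n_t+s_t)+\mathcal O(\eta^{3/2}),\end{aligned}$$

where $B_0$ is a deterministic matrix, independent of $t$ and bounded on $\Lambda_0$. With $B=B_0-v'(w_*)$ we obtain

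$$Y_t=\dot w_t-v(w_t)-\eta\hat H_t(\dot w_t-\dot w_*)+\eta r-\eta Bs_t+\eta\varepsilon_t+\mathcal O(\eta^{3/2}).$$

By (4), $-\eta s_t=u_{t+1}-u_t+\eta n_t^\perp+\mathcal O(\eta^{3/2})$. We therefore define

$$e_t=\dot w_t-v(w_t)-Bu_t,\qquad\text{which satisfies}\qquad e_t=\dot w_t-\dot w_*+\mathcal O(\eta^{1/2}).\tag{9}$$

Setting $\tilde e_t=Y_t-Bu_{t+1}$ and $D_t=(I-J_t)Y_t$, we arrive at

$$e_{t+1}=\tilde e_t-D_t,\qquad\tilde e_t=e_t-\eta\hat H_te_t+\eta r+\eta\varepsilon_t+\mathcal O(\eta^{3/2}).\tag{10}$$

If $w_t\notin U$ or $w_{t+1}\notin U$, set $D_t=0$ and $\tilde e_t=e_{t+1}$. This event is negligible and all the terms are $\mathcal O(1)$, so (10) holds everywhere.

*Step 2: one step.* Since $0\preceq I-J_t\preceq I$, we have $\langle D_t,\tilde e_t+Bu_{t+1}\rangle\ge\|D_t\|^2$. It follows that

$$\|e_{t+1}\|^2\le\|\tilde e_t\|^2-\|D_t\|^2+2\langle D_t,Bu_{t+1}\rangle\le\|\tilde e_t\|^2-\tfrac12\|D_t\|^2+2\|Bu_{t+1}\|^2.$$

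By (9), (10) and Lemma 2, $\dot w_{t+1}-\dot w_t=-D_t+\mathcal O(\eta)$. Therefore

$$\mathbb E\|D_t\|^2\ge\tfrac12\mathbb E\|\dot w_{t+1}-\dot w_t\|^2-C\eta^2.$$

Let $a_t=\mathbb E\|e_t\|^2$. The vector $e_t$ depends only on $\zeta_0,\dots,\zeta_{t-1}$. So (10) and Assumption A give

$$\mathbb E\|\tilde e_t\|^2\le(1-2\mu\eta)a_t+2\eta\,\mathbb E\langle e_t,r\rangle+C\eta^{3/2}\sqrt{a_t}+C\eta^2.$$

When $w_t\in U$ we have $c'(w_t)v(w_t)=0$, and thus $q_t=\rho\langle\dot y_*,c'(w_t)(e_t+Bu_t)\rangle$. On the other hand, $\langle e_t,r\rangle=\rho\langle\dot y_*,c'_*e_t\rangle$. Consequently

$$\mathbb E|\langle e_t,r\rangle-q_t|\le C\big(\eta^{1/2}\sqrt{a_t}+\eta\,\mathbb E\|Z_t\|+\eta\big).$$

Combine these estimates and use $C\eta^{3/2}\sqrt{a_t}\le\mu\eta a_t+C^2\eta^2/(4\mu)$. The result is

$$a_{t+1}+\tfrac14\mathbb E\|\dot w_{t+1}-\dot w_t\|^2\le(1-\mu\eta)a_t+2\eta\,\mathbb Eq_t+C\eta^2\big(1+\mathbb E\|Z_t\|^2+\mathbb E\|Z_{t+1}\|^2\big).$$

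*Step 3: summation.* Multiply by $\pi_t=(t+t_0)(t+t_0-1)$. Since $\beta\ge2$, we have $\pi_t(1-\mu\eta_t)\le\pi_{t-1}$, so the terms in $a_t$ telescope. With Lemma 5(iii),

$$\pi_Ta_{T+1}+\frac14\sum_{t=0}^T\pi_t\,\mathbb E\|\dot w_{t+1}-\dot w_t\|^2\le CT+\frac{2\beta}\mu\sum_{t=0}^T(t+t_0-1)\,\mathbb Eq_t.$$

Finally, $\pi_t$ is comparable to $\eta_t^{-2}$, and (9) gives $\mathbb E\|\dot w_{T+1}-\dot w_*\|^2\le2a_{T+1}+C/T$. This proves (6). ∎

### A.2 Proof of Theorem 9

For an indicator the weight has no effect, so in that case we take $\rho=1$ and $\gamma=0$. Strong monotonicity implies that $w_*$ is Lipschitz on $I$. So is $s_*=-F(w_*,\lambda)/\rho\in\partial g(w_*)$. With $H$ and $b_*$ as in Appendix A.1, define

$$v_t=\dot w_t-\gamma w_t,\qquad v_*=\dot w_*-\gamma w_*,\qquad R_*=H\dot w_*+b_*-\gamma F(w_*,\lambda)=-\rho\,\dot s_*.$$

*Step 1: $\langle v_*,R_*\rangle=0$ almost everywhere.* The map $\partial g$ takes finitely many values, so its graph is a finite union of product sets. For two points $(x,s)$ and $(x',s')$ in the same product set, monotonicity applied to both pairings gives $\langle x-x',s-s'\rangle=0$.

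All but countably many $\lambda$ are limits of other parameters for which $(w_*,s_*)$ lies in the same product set. Hence $\langle\dot w_*,\dot s_*\rangle=0$ almost everywhere.

If $g$ is homogeneous, then $\langle w_*(\lambda),s_*(\lambda')\rangle\le g(w_*(\lambda))$ for all $\lambda'$, with equality at $\lambda'=\lambda$. This gives $\langle w_*,\dot s_*\rangle=0$ as well.

*Step 2: one step.* If $g$ is homogeneous, then $P_t(z+\tau P_t(z))=(1+\tau)P_t(z)$ for $\tau>-1$. Differentiating, and passing to limits and convex hulls, gives $J_tw_{t+1}=w_{t+1}$. In both cases, therefore,

$$v_{t+1}=J_t\Big(v_t-\eta_t\big[\hat H_t\dot w_t+\hat b_t-\gamma\hat F(w_t,\lambda,\zeta_t)\big]\Big).$$

Let $e_t=v_t-v_*=\dot\xi_t-\gamma\xi_t$. By Lemma 2, the square bracket is $\mathcal O(1)$ and has conditional mean $He_t+R_*+\mathcal O(\eta_t^{1/2})$. Since $\|J_t\|\le1$,

$$\mathbb E\|v_{t+1}\|^2\le\mathbb E\|v_t\|^2-2\eta_t\,\mathbb E\langle v_*+e_t,He_t+R_*\rangle+C\eta_t^{3/2}.$$

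For a deterministic vector field $\psi$ on $I$, write $l_t(\psi)=2\int_I\mathbb E\langle\psi,e_t\rangle\,d\lambda$. Let

$$a_t=\int_I\mathbb E\|e_t\|^2\,d\lambda,\qquad V_t=a_t+l_t(v_*)=\int_I\big(\mathbb E\|v_t\|^2-\|v_*\|^2\big)\,d\lambda.$$

Integrating the last inequality, and using Step 1 and Assumption A, we get

$$V_{t+1}\le(1-\mu\eta_t)V_t+\eta_t\Big(\mu|l_t(v_*)|+|l_t(H^\top v_*+R_*)|+C\eta_t^{1/2}\Big).\tag{11}$$

*Step 3: the linear terms.* Suppose that $\psi$ has bounded variation. Integration by parts expresses $\int_I\langle\psi,\dot\xi_t\rangle\,d\lambda$ through the endpoint values of $\xi_t$ and its integral against the finite measure $d\psi$. Since $\sup_I\mathbb E\|\xi_t\|\le C\eta_t^{1/2}$, we obtain $l_t(\psi)=O(\eta_t^{1/2})$.

The sequence $a_t$ is bounded, so by density $l_t(\psi)\to0$ for every $\psi\in L^2(I)$. As $\sum_t\eta_t=\infty$, (11) gives $\limsup_tV_t\le0$, and hence $a_t\to0$.

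If $\dot w_*$ has bounded variation, so do $v_*$ and $H^\top v_*+R_*$. The last term of (11) is then $O(\eta_t^{3/2})$. Induction with (3) gives $V_t\le C\eta_t^{1/2}$, and hence $a_t\le C\eta_t^{1/2}$. Both claims follow because $\dot w_t-\dot w_*=e_t+\mathcal O(\eta_t^{1/2})$. ∎

## Appendix B. Proofs of the Preliminary Lemmas

**Proof of Lemma 2.** For $p\ge2$ we use the inequality

$$\|x+y\|^p\le\|x\|^p+p\|x\|^{p-2}\langle x,y\rangle+C_p(\|x\|^{p-2}\|y\|^2+\|y\|^p).\tag{12}$$

At each fixed time, all moments are finite uniformly in $\lambda$. It therefore suffices to consider large $t$.

Since $w_*=P_t(w_*-\eta_tF(w_*,\lambda))$, we have $\|\xi_{t+1}\|\le\|\xi_t-\eta_t\Theta_t\|$, where $\Theta_t=\hat F(w_t,\lambda,\zeta_t)-F(w_*,\lambda)$. Moreover, $\mathbb E_t\langle\xi_t,\Theta_t\rangle\ge\mu\|\xi_t\|^2$ and $\mathbb E_t\|\Theta_t\|^p\le C(1+\|\xi_t\|^p)$. By (12) and Young's inequality, for large $t$,

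$$\begin{aligned}\mathbb E_t\|\xi_{t+1}\|^p&\le(1-p\mu\eta_t+C\eta_t^2)\|\xi_t\|^p+C\eta_t^2\|\xi_t\|^{p-2}+C\eta_t^p\\&\le(1-\tfrac p2\mu\eta_t)\|\xi_t\|^p+C\eta_t^{1+p/2}.\end{aligned}$$

By (3), $\eta_{t+1}^{p/2}\ge(1-\frac p4\mu\eta_t)\eta_t^{p/2}$. Induction gives $\mathbb E\|\xi_t\|^p\le C\eta_t^{p/2}$.

Let $L_g$ be the Lipschitz constant of $g$ on its domain. The subgradient inequality

$$\langle z_t-w_{t+1},w_t-w_{t+1}\rangle\le\eta_t\rho\,(g(w_t)-g(w_{t+1}))$$

yields $\|w_{t+1}-w_t\|\le\eta_t(\|\hat F(w_t,\lambda,\zeta_t)\|+\rho L_g)$. This proves the second and third bounds.

Finally, $\|\dot w_{t+1}\|\le\|(I-\eta_t\hat H_t)\dot w_t\|+\mathcal O(\eta_t)$. For large $t$, (12) bounds the $L^p$ norm of the first term by $1-\mu\eta_t/2$ times that of $\dot w_t$. Minkowski's inequality and induction give $\dot w_t=\mathcal O(1)$. ∎

**Proof of Lemma 3.** Choose $U$ inside an open set on which the decomposition holds and $c'$ is onto. On that set, the chain rule (Rockafellar and Wets, 1998, Exercise 10.7) gives

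$$\partial g(x)=\{G(x,y):y\in\partial h(c(x))\}.$$

Fix such a pair $(x,y)$ and $v\in\ker c'(x)$. There is a curve $x(\tau)$ with $x(0)=x$ and velocity $v$ along which $c$ is constant. Hence

$$G(x(\tau),y)\in\partial g(x(\tau)).\tag{13}$$

(i) By (13) and the monotonicity of $\partial g$, we have $\langle v,A(\bar w,\bar y)v\rangle\ge0$ on $\ker c'(\bar w)$. So the quadratic form of $\partial_1F+\rho A$ is positive definite on this kernel. Since $c'(\bar w)$ is onto, the system

$$F(w,\lambda)+\rho G(w,y)=0,\qquad c(w)=0$$

has a nonsingular Jacobian in $(w,y)$ at $(\bar w,\bar y,\bar\lambda)$. The implicit function theorem gives a $C^2$ solution near $\bar\lambda$, with $y\in\operatorname{int}S\subseteq\partial h(0)$. Its first component solves (2), so it equals $w(\lambda)$.

(ii) The multiplier $y$ exists by the chain rule. It is unique and continuous in $z$ because $c'(x)$ is onto. By (13),

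$$\operatorname{prox}_{\alpha g}\big(x(\tau)+\alpha G(x(\tau),y)\big)=x(\tau).$$

Wherever the proximal map is differentiable, its Jacobian therefore satisfies $J(I+\alpha A(x,y))\Pi(x)=\Pi(x)$. This equation is affine in $J$, with coefficients continuous in $z$, so it extends to the Clarke Jacobian.

If $y\in\operatorname{int}S$, the multipliers at all nearby $z'$ are also interior to $S$. Since $c(\operatorname{prox}_{\alpha g}(z'))$ is normal to $S$ at the multiplier, it vanishes for all such $z'$. Differentiating, and passing to limits and convex hulls, gives $c'(x)J=0$. ∎
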